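# On the size of linear programs for the sum of several affine fractional functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Outer space methods linearize a sum of $q$ affine fractional functions by discretizing the denominators. For a polytope with $N$ inequalities, denominators in $[1,2]$ and numerators in $[-1,1]$, this gives one linear program with $O(N\epsilon^{-(q-1)})$ inequalities that has error at most $\epsilon$ and contains the numerators only in its objective. We prove that no linear program of this kind is much smaller. For fixed $q\ge2$ and $\kappa>0$, there are polytopes with polylogarithmically many inequalities in $1/\epsilon$ for which at least $(1/\epsilon)^{\max\{q-3,\,(q-1)/2\}-\kappa}$ inequalities are necessary. The bound allows arbitrary auxiliary variables and real coefficients, and uses no complexity hypothesis. The optimal exponent is therefore $q-O(1)$, asymptotically twice an exponent that is attainable when the numerators are fixed in advance. A lower bound on the number of binary variables in mixed-integer linearizations follows.

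**Keywords:** sum of affine fractional functions; outer space; linearization; extended formulation; computational complexity

**Mathematics Subject Classification:** 90C32, 90C26, 68Q17

## 1. Introduction

We consider the problem

$$\text{(SAFFP)}:\qquad v(h)=\min_{z\in\Lambda}F_h(z),\qquad F_h(z)=\sum_{m=1}^q\frac{h_m(z)}{g_m(z)},$$

where $\Lambda$ is a nonempty polytope given by $N$ inequalities, all $h_m,g_m$ are affine, and $1\le g_m\le2$ on $\Lambda$. The numerators $h=(h_1,\dots,h_q)$ are *admissible* if $|h_m|\le1$ on $\Lambda$. The number $q$ is fixed.

For $q=1$, the transformation of Charnes and Cooper [1] gives a linear program of essentially the original size, with the numerator only in the objective. For $q\ge2$ the problem is NP-hard [2]; see [3] for its applications. The available methods include parametric algorithms [4], branch-and-bound algorithms [5, 6] and approximation schemes [7].

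Our starting point is the algorithm of Li, Feng, Jiao and Shang [6]. It subdivides the outer space of reciprocal denominators $s_m=1/g_m$ and solves an affine relaxation on each box. The constraints of this relaxation do not involve the numerators, and the iteration bound is $O(\epsilon^{-q})$. It is natural to ask how much of this cost a better linearizing method could save.

He, Liu and Tawarmalani [8] construct strong relaxations for fractional programs, and note that exact separation over the relevant convex hulls is NP-hard. Unconditional limits on linear programs are studied in the theory of extended formulations [9–14], which has also been applied to combinatorial problems with a single ratio [15]. We are not aware of an earlier bound on the accuracy exponent of such formulations for the SAFFP. The following definition adapts the notion of an LP formulation in [12].

**Definition 1.** An *$\epsilon$-linearization* of $(\Lambda,g)$ consists of a polyhedron $\mathcal P$, a point $x(z)\in\mathcal P$ for each $z\in\Lambda$, and an affine function $\Phi_h$ for each admissible $h$, such that

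$$|\Phi_h(x(z))-F_h(z)|\le\epsilon\quad(z\in\Lambda),\qquad \min_{\mathcal P}\Phi_h\ge v(h)-\epsilon .$$

Its *size* is the number of inequalities describing $\mathcal P$. Variables and equations are not counted.

Thus the constraints may depend in any way on $\Lambda$, $g$ and $\epsilon$, and the objective may also depend in any way on $h$. Our main result is the following.

**Theorem 1.** *Fix $q\ge2$ and $\kappa>0$. There is a constant $c$ such that, for every sufficiently small $\epsilon>0$, there is a pair $(\Lambda,g)$ with $N\le(\log(1/\epsilon))^c$ all of whose $\epsilon$-linearizations have size at least*

$$(1/\epsilon)^{\max\{q-3,\ (q-1)/2\}-\kappa}.$$

A uniform outer space grid has size $O(N\epsilon^{-(q-1)})$, so its exponent is within $2$ of the best possible for every $q$.

For comparison, a single given objective needs only $O(\epsilon^{-q/2})$ convex programs. After adding $2g_m$ to $h_m$, one may use the parametrization of [4],

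$$\frac{h_m}{g_m}=\min_{1/10\le\lambda\le1}\frac12\Big(\lambda h_m^2+\frac1{\lambda g_m^2}\Big),$$

and place each $\lambda$ on a grid of spacing $O(\sqrt\epsilon)$. For $q\ge7$, Theorem 1 shows that no linearization attains this exponent. The exponent $q-3$ therefore cannot come from the difficulty of individual objectives. It comes from the difficulty of locating a point of the outer space relative to a hyperplane that only the numerators specify.

Section 2 gives the upper bound and reduces lower bounds to matrix factorizations. Section 3 proves a general bound for such factorizations. Section 4 constructs the hard instances, and Section 5 concludes.

## 2. Outer space linearization and its factorization

The upper bound is a standard combination of [1] with the disjunctive formulation of Balas [16].

**Theorem 2.** *Every $(\Lambda,g)$ has an $\epsilon$-linearization of size at most $(N+2q)\lceil6q/\epsilon\rceil^{q-1}$.*

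*Proof.* Extend affine functions linearly to the cone $\hat\Lambda=\{\lambda(z,1):z\in\Lambda,\ \lambda\ge0\}$, which is described by $N+1$ inequalities. Cover $[1/2,2]^{q-1}$ by $\lceil6q/\epsilon\rceil^{q-1}$ grid cubes of side $\epsilon/(4q)$. Write $(\gamma_2,\dots,\gamma_q)$ for the lower corner of a cube, and put $\gamma_1=1$. Take one vector $\zeta^\gamma\in\hat\Lambda$ for each cube, and impose

$$\gamma_mg_1(\zeta^\gamma)\le g_m(\zeta^\gamma)\le\Big(\gamma_m+\frac\epsilon{4q}\Big)g_1(\zeta^\gamma)\quad(m\ge2),\qquad\sum_\gamma g_1(\zeta^\gamma)=1 .$$

Let $\Phi_h=\sum_{\gamma,m}h_m(\zeta^\gamma)/\gamma_m$.

At a feasible point, each nonzero $\zeta^\gamma$ equals $\theta_\gamma(z_\gamma,1)/g_1(z_\gamma)$, where $z_\gamma\in\Lambda$ and the positive weights $\theta_\gamma$ sum to one. Since $|1/\gamma_m-g_1(z_\gamma)/g_m(z_\gamma)|\le\epsilon/q$, the objective is within $\epsilon$ of $\sum\theta_\gamma F_h(z_\gamma)$. To define $x(z)$, put all the weight on $z$ and on a cube containing its denominator quotients. □

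The next lemma is the usual argument of Yannakakis [9].

**Lemma 1.** *Suppose that $(\Lambda,g)$ has an $\epsilon$-linearization of size $R$. Consider numerators with $|h_m|\le U$ on $\Lambda$ and $v(h)\ge-a$, where $a\ge0$. Some sum $S(h,z)$ of $R+1$ products $\psi(h)\varphi(z)$ of nonnegative functions satisfies*

$$|S(h,z)-F_h(z)|\le a+2U\epsilon .$$

*Proof.* The affine function $U\Phi_{h/U}+a+U\epsilon$ is nonnegative on $\mathcal P$. By Farkas' lemma, it agrees on $\mathcal P$ with a nonnegative combination of the $R$ slacks and the constant $1$. Evaluate it at $x(z)$. □

## 3. A lower bound for factorizations

A feasible point will carry a bit vector $b$ and a large table. The numerators will specify an affine form $\Delta(b)$ and select table entries that record its computation. We show that a term of a small factorization effectively reads only a few selected entries, and that these entries do not help it to determine $\Delta(b)$.

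Put $k=q-1$. Fix $\delta\in(0,1/10)$ and integers $p\ge1$, $r\ge2$, and let $L$ be a large multiple of $r$. Implicit constants may depend on $k,\delta,p,r$. Define

$$\nu=kL,\qquad t=(k+2)L,\qquad T=L^{\lceil15(k+2)/\delta\rceil},$$

$$D=\lceil2t/\log_2T\rceil,\qquad E=D+p,\qquad\eta=16^{-E}/(3E).$$

Then $D=O(L/\log L)$ and $\eta=2^{-o(L)}$. Let $\sigma=2^{-\ell}$ for an integer $\ell\le L$ such that

$$\rho:=2^{\lceil2\delta L\rceil}\sigma\le1 .$$

Finally put $\rho_0=0$ and $\rho_e=4^{-e}\rho$ for $1\le e\le E$. For large $L$, we have $\rho_E\ge\sigma$.

### 3.1. An adding network

Let $b\in\{0,1\}^\nu$ and $b_0=1$. A *form* is a function $\Delta_\beta(b)=\sum_{i=0}^\nu\beta_ib_i$ whose coefficients are multiples of $\sigma$, with $|\beta_0|\le2\nu$ and $0\le\beta_i<1$ for $i\ge1$. Write $\beta_i=\sum_{\lambda=0}^\ell2^{-\lambda}\beta_{i\lambda}$, where $\beta_{i0}=\lfloor\beta_i\rfloor$ and the other digits are binary. For $0\le e\le E$, call $(\beta,b)$ *$e$-close* if

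$$|\Delta_\beta(b)-\rho_e|\le L^2\sigma .$$

We introduce *hidden variables* with values in $\Omega=\mathbb Z\cap[-4L^2,4L^2]$. The first $E$ are *flags*. Let $x_e\in\{0,1\}$ indicate that flag $e$ equals $1$, and put $\pi=\sum_e4^{-e}x_e\in[0,1]$. Then

$$\Delta_\beta(b)-\rho\pi=\sum_{j=1}^J2^{-\lambda(j)}f_j .\tag{1}$$

Here the *stages* $j$ are ordered by nondecreasing level $\lambda(j)$, with $\lambda(J)=\ell$. There is an ordinary stage with input $f_j=\beta_{i\lambda}b_i$ for each $(i,\lambda)$. There is also a stage with input $-x_e$, at level $\log_2(1/\rho_e)$, for each flag.

The inputs are added along $D+1$ parallel *tracks*. This use of sharing is in the spirit of the private circuits of Ishai, Sahai and Wagner [17]. The remaining hidden variables are $y_{j,i}$ for $0\le i\le D$ and $u_{j,i}$ for $1\le i\le D$, where $1\le j\le J$. With $\lambda(0)=0$, $y_{0,i}=0$, $u_{j,0}=f_j$ and $u_{j,D+1}=0$, define

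$$d_{j,i}=2^{\lambda(j)-\lambda(j-1)}y_{j-1,i}+u_{j,i}-u_{j,i+1}-y_{j,i},\qquad P=\sum_{j,i}|d_{j,i}| .$$

Telescoping gives

$$\Delta_\beta(b)-\rho\pi=\sum_{j,i}2^{-\lambda(j)}d_{j,i}+\sigma\sum_iy_{J,i}.\tag{2}$$

For large $L$, there are $M<L^3$ hidden variables. For a *pattern* $w\in\Omega^M$, set

$$W=\rho\pi^2+\rho\eta\Big(\sum_ex_e-1\Big)^2+P,\qquad\Psi(\beta,b,w)=W-\pi\Delta_\beta(b).$$

Let $Y_j(f)=\sum_{j'\le j}2^{\lambda(j)-\lambda(j')}f_{j'}$, which is an integer. The inputs of one level have total absolute value $O(L)$. So if (1) has absolute value at most $L^2\sigma$, subtracting the stages after $j$ gives

$$|Y_j(f)|\le L^2+O(L)\le2L^2 .\tag{3}$$

A $0$-close pair therefore has a *canonical pattern*, in which $y_{j,0}=Y_j(f)$ and all other hidden variables vanish. This pattern has $P=0$ and $\Psi=\rho\eta$.

A set $I$ of hidden variables *touches* stage $j$ if it contains some $u_{j,i}$. A set $I$ with $|I|\le D$ and a $0$-close pair generate a *class*, which consists of:

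- the set $I$;
- the restriction $\bar w$ of the canonical pattern to $I$;
- the values $\beta_{i\lambda}$ and $b_i$ at the touched ordinary stages.

An arbitrary pair $(\beta,b)$ *belongs* to the class if it has these digits and bits. Membership is thus a condition on $\beta$ together with a condition on $b$. For large $L$, the number $Z$ of classes satisfies

$$Z\le\big((M+1)\,|\Omega|\cdot O(L)\big)^D\le L^{7D}\le2^{\delta L}.\tag{4}$$

**Lemma 2.** *For each class there is a set $\mathcal E$ of $p$ flags with the following property. If $e\in\mathcal E$ and $(\beta,b)$ is an $e$-close pair belonging to the class, then some pattern $w$ satisfies $w_I=\bar w$ and $|\Psi(\beta,b,w)|\le L^2\sigma$.*

*Proof.* Choose $p$ flags that lie outside $I$ and whose stages are untouched. This is possible because each element of $I$ excludes at most one flag. Also choose a track $i^*$ such that no $y_{j,i^*}$ lies in $I$.

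Let $f^\circ$ and $w^\circ$ be the inputs and canonical pattern of a pair generating the class. Let $f$ be the inputs for $(\beta,b)$ when flag $e$ equals $1$ and the other flags vanish. Then $f_j=f_j^\circ$ at every touched stage. Modify $w^\circ$ as follows:

- set flag $e$ to $1$;
- set $u_{j,i}=f_j-f_j^\circ$ for $1\le i\le i^*$;
- add $Y_j(f)-Y_j(f^\circ)$ to $y_{j,i^*}$.

This routes $f-f^\circ$ along track $i^*$, so all $d_{j,i}$ vanish. No variable in $I$ changes, and by (3) all values lie in $\Omega$. Finally, $\Psi=\pi(\rho_e-\Delta_\beta(b))$. □

### 3.2. The underlying polytope

A *table* is an array $X\in\Omega^{M\times T}$. A *pointer* $\alpha\in\{1,\dots,T\}^M$ selects the pattern $X(\alpha)=(X_{i,\alpha_i})_{i\le M}$. The bits of $b$ and the entries of $X$ are called *cells*.

A point $z$ of the polytope $Q$ assigns to each set of at most $2r$ cells a probability distribution on their values, with consistent marginals. This polytope has $L^{O(1)}$ variables and constraints. Every $(b,X)$ gives a point of $Q$ made of point masses.

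For a sum of functions of at most $2r$ cells each, define $\mathbb E_z$ term by term. It is affine in $z$. Define $\operatorname{Var}_z$ and $\operatorname{Cov}_z$ from $\mathbb E_z$ by the usual formulas. For fixed $(\beta,\alpha)$, we regard $\pi,P,W$ as such sums by substituting $w=X(\alpha)$. Each $d_{j,i}$ involves at most four cells.

If $Y$ is an integer-valued random variable and $Y'$ ranges over an interval of length $B$, then

$$|\operatorname{Cov}(Y,Y')|\le B\operatorname{Var}Y.\tag{5}$$

Indeed, with an independent copy $\tilde Y$, the left side is at most $\frac B2\mathbb E|Y-\tilde Y|\le\frac B2\mathbb E(Y-\tilde Y)^2$. Inequality (5) applies to $\mathbb E_z$ whenever $Y$ and $Y'$ together involve at most $2r$ cells.

**Lemma 3.** *For all $\beta,\alpha$ and $z\in Q$,*

$$\mathbb E_zW-\mathbb E_z\pi\cdot\mathbb E_z\Delta_\beta\ge-L^{O(1)}\sigma .$$

*Proof.* By (2), $\mathbb E_z\Delta_\beta\le\rho\,\mathbb E_z\pi+\mathbb E_zP+4L^2(D+1)\sigma$. Multiply this by $\mathbb E_z\pi\in[0,1]$. It remains to show that

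$$\operatorname{Var}_z\pi+\eta\,\mathbb E_z\Big(\sum_ex_e-1\Big)^2\ge0.$$

Put $V_e=\operatorname{Var}_zx_e\ge0$. By (5),

$$\operatorname{Var}_z\pi\ge\sum_e16^{-e}V_e\Big(1-2\sum_{i\ge1}4^{-i}\Big)\ge\eta E\sum_eV_e,$$

while $\mathbb E_z(\sum x_e-1)^2\ge\operatorname{Var}_z\sum x_e\ge-E\sum V_e$. □

### 3.3. Averaging over tables and pointers

Write $\mathbb E_w$ for the expectation over uniform $(\alpha,X)$ conditioned on $X(\alpha)=w$. The next lemma is a version of the decomposition used in lifting theorems [14, 18, 19]. Its first step is the density-restoring partition of Göös, Pitassi and Watson [19].

We use the general hypercontractivity theorem [20, Chapter 10] in the following form. Let $G$ be a linear combination of products, each formed from mean-zero functions of $d$ distinct coordinates of a uniform random vector over $\Omega$. Then

$$\|G\|_t\le(t|\Omega|)^{d/2}\|G\|_2 .\tag{6}$$

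**Lemma 4.** *Let $\psi(\beta,\alpha)\in[0,1]$ and $\varphi(b,X)\in[2^{-t},1]$. For $|I|\le D$ and $\bar w\in\Omega^I$, there are functions $K_{I,\bar w}(\beta,b)$ such that, for all $\beta,b,w$,*

$$\frac12\sum_IK_{I,w_I}\le\mathbb E_w[\psi\varphi]\le\frac32\sum_IK_{I,w_I}+2^{-t}.$$

*Each $K_{I,\bar w}$ is an average of products $\psi'(\beta)\varphi'(b)$ with factors in $[0,1]$.*

*Proof.* Fix $\beta$. We remove pieces from $\psi(\beta,\cdot)$ as long as the mean of the remaining function exceeds $T^{-D/2}$. At each step, normalize the remaining function to a probability distribution. Choose an inclusion-maximal $I$ for which some $\gamma$ has $\Pr(\alpha_I=\gamma)\ge T^{-|I|/2}$; the empty set always qualifies. Remove the restriction to $\{\alpha_I=\gamma\}$.

Since $\psi\le1$, the mean before this step is at most $T^{-|I|/2}$, so $|I|\le D$. By maximality, the normalized piece satisfies

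$$\Pr(\alpha_{I'}=\gamma')\le T^{-|I'|/2}\qquad\text{for all }\gamma'\text{ and all }I'\text{ disjoint from }I.\tag{7}$$

Each $(I,\gamma)$ occurs at most once. Write the mean of its piece as $T^{-|I|}\psi_{I,\gamma}(\beta)$, where $\psi_{I,\gamma}\in[0,1]$ is zero if the piece does not occur. Define

$$\varphi_{I,\gamma,\bar w}(b)=\mathbb E\big[\varphi(b,X)\mid X_{i,\gamma_i}=\bar w_i,\ i\in I\big],\qquad K_{I,\bar w}=T^{-|I|}\sum_\gamma\psi_{I,\gamma}\,\varphi_{I,\gamma,\bar w}.$$

Under $\mathbb E_w$ the pointer is uniform. The function left after the last step therefore contributes between $0$ and $T^{-D/2}\le2^{-t}$.

Now consider one piece, and fix $X_{i,\gamma_i}=w_i$ for $i\in I$. Put $\chi_i(a)=|\Omega|\mathbf 1[a=w_i]-1$. The contribution of the piece is its mean multiplied by

$$\mathbb E_X\mathbb E_\alpha\Big[\varphi\prod_{i\notin I}\big(1+\chi_i(X_{i,\alpha_i})\big)\Big]=\mathbb E_X\varphi+\sum_{I'\neq\emptyset,\ I'\cap I=\emptyset}\mathbb E_X[\varphi G_{I'}].$$

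Here $\alpha$ follows the normalized piece, the unfixed entries of $X$ are uniform, and $G_{I'}=\mathbb E_\alpha\prod_{i\in I'}\chi_i(X_{i,\alpha_i})$.

Orthogonality and (7) give $\|G_{I'}\|_2^2\le(|\Omega|T^{-1/2})^{|I'|}$. Since $\|\varphi\|_\infty\le2^t\,\mathbb E_X\varphi$, we have $\|\varphi\|_{t/(t-1)}\le2\,\mathbb E_X\varphi$. By Hölder's inequality and (6), the sum over $I'$ has absolute value at most

$$2\Big[\big(1+|\Omega|\sqrt t\,T^{-1/4}\big)^M-1\Big]\mathbb E_X\varphi\le\tfrac12\,\mathbb E_X\varphi$$

for large $L$, because $M|\Omega|\sqrt t=o(T^{1/4})$. Summing over the pieces proves the lemma. □

### 3.4. The size estimate

Let $\theta$ and $\zeta$ be independent random variables, let $\Gamma(\theta,\zeta)\in[0,\nu]$, and let $\tau$ range over $[-1,\nu]$. Suppose that measurable maps $(\theta,\tau)\mapsto\beta$ and $\zeta\mapsto b$ satisfy

$$|\Delta_\beta(b)-(\Gamma-\tau)|\le(L^2-1)\sigma .\tag{8}$$

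Suppose also that a function $A$ satisfies

$$\mathbb E_\theta\big|\mathbb E_\zeta[\varphi(\zeta)\exp(\mathrm i\xi\Gamma)]\big|^2\le A(\xi)\,\mathbb E\varphi^2\tag{9}$$

for all bounded real $\varphi$ and all $\xi\ne0$. Put

$$\mu^2=\int_{\mathbb R}A(\xi)\min\{1,(\rho|\xi|)^{2p}\}\min\{1,(\sigma\xi)^{-2}\}\,d\xi .$$

**Theorem 3.** *Let $S$ be a sum of $R+1$ products $\psi(\beta,\alpha)\varphi(b,X)$ of nonnegative functions. Suppose that*

$$|S-\Psi(\beta,b,X(\alpha))|\le L^{O(1)}\sigma$$

*for all forms $\beta$ occurring above and all $\alpha,b,X$. Then, for large $L$,*

$$R+1\ge\min\{2^{kL},\ \rho\mu^{-2}\,2^{-2\delta L-o(L)}\}.$$

*Proof.* Assume that $R+1\le2^{kL}$. By (4),

$$\rho\eta/Z\ge2^{\delta L-o(L)}\sigma,\tag{10}$$

so quantities of size $L^{O(1)}\sigma$ are negligible compared with $\rho\eta/Z$.

**Step 1: removing large terms.** All entries of $S$ are at most some $U=L^{O(1)}$. Scale each nonzero term so that $\max\psi=1$, and hence $\varphi\le U$. Round $\psi$ and $\varphi/U$ down to powers of two, replacing values below $2^{-t}$ by zero. The resulting matrix lies between $S/4-\sigma$ and $S$. It is a nonnegative combination of at most $R'=(R+1)(t+1)^2$ indicators of rectangles, that is, of products of a set of rows and a set of columns.

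Delete the rectangles of weight greater than $2\rho\eta$. They contain no entry with $\Psi=\rho\eta$. The remaining matrix $S'$ has total weight at most $2\rho\eta R'$. It satisfies $S'\le S$ everywhere, and $S'\ge S/4-\sigma$ wherever $\Psi=\rho\eta$.

**Step 2: eliminating the table.** In each rectangle, replace the column indicator by its maximum with $2^{-t}$. Apply Lemma 4 and add the results with their weights, writing $K_{I,\bar w}$ for the sums. The additive errors total at most $4\rho\eta R'2^{-t}\le\sigma$. Hence

$$\sum_IK_{I,w_I}(\beta,b)\le2\Psi(\beta,b,w)+L^{O(1)}\sigma\qquad\text{for all }w,\tag{11}$$

$$\sum_IK_{I,w_I}(\beta,b)\ge\rho\eta/8\qquad\text{if }\Psi(\beta,b,w)=\rho\eta .\tag{12}$$

**Step 3: choosing a class.** To each class, assign its function $K_{I,\bar w}$ multiplied by the indicator of membership. Apply (12) to canonical patterns. It shows that the assigned functions sum to at least $\rho\eta/8$ at every $0$-close pair.

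For a function $K(\beta,b)$ and $0\le e\le E$, define

$$\langle K\rangle_e=\sigma^{-1}\,\mathbb E_{\theta,\zeta}\int_{-1}^\nu K\cdot\mathbf 1[\rho_e\le\Gamma-\tau\le\rho_e+\sigma]\,d\tau .$$

The interval selected by the indicator lies in $[-1,\nu]$, so by (8) this is an average over $e$-close pairs. Thus the function $K$ of some class has $\langle K\rangle_0\ge\rho\eta/(8Z)$.

Lemma 2 and (11) give $0\le\langle K\rangle_e\le L^{O(1)}\sigma$ for $e\in\mathcal E$. Inequality (11) also gives $K\le L^{O(1)}$ everywhere. Since membership is a product condition,

$$K=\sum_ja_j\psi_j(\beta)\varphi_j(b),\qquad\psi_j,\varphi_j\in[0,1],\quad a_j\ge0,\quad\sum_ja_j\le2\rho\eta R'.\tag{13}$$

**Step 4: a Fourier estimate.** Put $c_0=1$ and

$$c_e=-\prod_{e'\in\mathcal E\setminus\{e\}}\frac{\rho_{e'}}{\rho_{e'}-\rho_e}\quad(e\in\mathcal E),\qquad\omega=\sigma^{-1}\sum_{e\in\mathcal E\cup\{0\}}c_e\mathbf 1_{[\rho_e,\rho_e+\sigma]} .$$

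Then $|c_e|\le(4/3)^p$. By Step 3 and (10),

$$\mathcal I:=\mathbb E_{\theta,\zeta}\int_{-1}^\nu K\,\omega(\Gamma-\tau)\,d\tau\ge\frac{\rho\eta}{16Z}.\tag{14}$$

By Lagrange interpolation, $\sum c_ef(\rho_e)=0$ for every polynomial $f$ of degree less than $p$. Taylor's formula therefore gives

$$|\hat\omega(\xi)|\le O(1)\min\{1,(\rho|\xi|)^p\}\min\{1,|\sigma\xi|^{-1}\}.$$

By Plancherel's theorem in $\tau$ and (9), the function $(\theta,\tau)\mapsto\mathbb E_\zeta[\varphi_j\,\omega(\Gamma-\tau)]$ has $L^2$ norm at most $O(\mu)\|\varphi_j\|_2$. Two applications of the Cauchy–Schwarz inequality now yield

$$\mathcal I\le O(\mu)\sum_ja_j\|\psi_j\|_2\|\varphi_j\|_2\le O(\mu)\Big(\sum_ja_j\Big)^{1/2}\Big(\sum_ja_j\|\psi_j\|_1\|\varphi_j\|_1\Big)^{1/2}.$$

The last sum is $\mathbb E\int_{-1}^\nu K\,d\tau\le L^{O(1)}$. Together with (13) and (14), this gives $R'\ge\rho\eta\,\mu^{-2}Z^{-2}L^{-O(1)}$. The theorem follows from (4). □

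Fourier estimates of this type are classical in the discrepancy theory of halfspaces [21]. For related communication lower bounds, see Hatami, Hosseini and Lovett [22].

## 4. Complexity results

We realize $\Psi$ as a sum of ratios in two ways. In both constructions $g_q=1$.

### 4.1. The exponent $q-3$

Let $k\ge3$, and take $p=k$, $r=2$ and $\sigma=2^{-L}$. Divide the bits into $k$ groups, and let them encode the reciprocal denominators

$$s_m(b)=\frac12+\sum_{i=1}^L2^{-i-1}b_{m,i},\qquad m=1,\dots,k .$$

Ben-Tal and Nemirovski [23] proved that, for $0<a\le1/2$, some system with $O(\log(1/a))$ variables and linear inequalities has a projection to $\mathbb R^3$ lying between the cones $\|(x_1,x_2)\|\le x_3$ and $\|(x_1,x_2)\|\le(1+a)x_3$.

Apply this with $a=\sigma/7$ to $(2,s-g,s+g)$, where $s\in[1/2,1]$ and $g\in[1,2]$. The resulting system admits every point $(s,1/s)$. It implies $sg\ge1-\sigma$, and hence $1/g\le s+\sigma$. Its auxiliary variables can be bounded without changing its projection, since that projection is a polygon.

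Form $\Lambda$ from $Q$ by adding variables $g_1,\dots,g_k$ and imposing this system on each pair $(\mathbb E_zs_m,g_m)$. Then $N=L^{O(1)}$.

Let $\theta$ be uniform on $[0,1]^k$, let $\zeta$ be uniform on $[1/2,1)^k$, and put $\Gamma=\langle\theta,\zeta\rangle$. Define $b$ by truncating the binary expansion of $\zeta$. Define $\beta$ by rounding the coefficients of $\langle\theta,s(b)\rangle-\tau$ down to multiples of $\sigma$. The total error is $O(L\sigma)$, so (8) holds.

For each resulting $\beta$, select one $(\theta,\tau)$ that produces it. For each pointer $\alpha$, use the numerators

$$h_m=-\theta_m\mathbb E_z\pi\quad(m\le k),\qquad h_q=\mathbb E_zW+\tau\,\mathbb E_z\pi .$$

They are bounded by some $U=L^{O(1)}$, and

$$F_h=\mathbb E_zW-\mathbb E_z\pi\cdot\Big(\sum_{m\le k}\frac{\theta_m}{g_m}-\tau\Big).$$

On $\Lambda$, the expression in parentheses is at most $\mathbb E_z\Delta_\beta+O(L\sigma)$. Since $0\le\mathbb E_z\pi\le1$, Lemma 3 gives $v(h)\ge-L^{O(1)}\sigma$. At a point of $\Lambda$ given by $(b,X)$ and $g_m=1/s_m(b)$, we have

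$$F_h=\Psi(\beta,b,X(\alpha))+O(L\sigma).$$

By Lemma 1, a linearization of size $R$ and accuracy $\epsilon_L=\sigma/U=2^{-L-o(L)}$ supplies the matrix required in Theorem 3.

Extend the integral over $\theta$ in (9) to $\mathbb R^k$ and apply Plancherel's theorem. This gives (9) with $A(\xi)=O(|\xi|^{-k})$. Splitting the integral for $\mu^2$ at $|\xi|=1/\rho$ then gives $\mu^2=O(\rho^{k-1})$. Consequently,

$$R\ge2^{[(k-2)(1-2\delta)-2\delta]L-o(L)}.\tag{15}$$

**Remark 1.** In this construction, the numerators of the $q-1$ ratios with nonconstant denominators are all multiples of one affine function.

### 4.2. The exponent $(q-1)/2$

Let $k\ge1$, and take $p=\lceil k/\delta\rceil$ and $\rho=2^{-\lceil\delta L\rceil}$, so that $\sigma=2^{-3\delta L+O(1)}$. We use $\Lambda=Q$, with a variance penalty of the kind introduced by Matsui [2].

Put $B=2^r$. Divide each of the $k$ groups of $L$ bits into blocks of $r$ bits, and read the blocks as integers $n_{m,j}\in\{0,\dots,B-1\}$. Define

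$$H_m=\sum_{j=1}^{L/r}(8B)^{-j}n_{m,j}\in[0,1],\qquad g_m=1+\mathbb E_zH_m .$$

By (5), and since $2B/(8B-1)\le1/2$,

$$\operatorname{Var}_zH_m\ge\frac12\sum_j(8B)^{-2j}\operatorname{Var}_zn_{m,j}.$$

Comparing two independent copies of a block shows that its variance is at least that of any of its bits. With $\vartheta=(8B)^{-2L/r}/(4r)$, it follows that

$$V(z):=\sum_{m\le k}\frac{\operatorname{Var}_zH_m}{g_m}\ge\vartheta\sum_{i=1}^\nu\operatorname{Var}_zb_i .\tag{16}$$

Moreover,

$$\frac{\operatorname{Var}_zH_m}{g_m}=\frac{\mathbb E_z[H_m(1+H_m)]}{g_m}-\mathbb E_zH_m .$$

Thus, for each $(\beta,\alpha)$, the function

$$F=V(z)+\vartheta\,\mathbb E_z[W-\pi\Delta_\beta]$$

is a sum of $q$ ratios with denominators $g_1,\dots,g_q$ and numerators bounded by some $U=L^{O(1)}$.

By (5), $|\operatorname{Cov}_z(\pi,\Delta_\beta)|\le\sum_i\operatorname{Var}_zb_i$. Hence (16) and Lemma 3 give $F\ge-\vartheta L^{O(1)}\sigma$ on $\Lambda$. At the point given by $(b,X)$, we have $F=\vartheta\Psi$. Apply Lemma 1 and divide by $\vartheta$. Theorem 3 then applies to every linearization of accuracy

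$$\epsilon_L=\vartheta\sigma/U=2^{-(2+6/r+3\delta)L-o(L)}.$$

Let $\theta$ be uniform on $[0,1)^\nu$, let $\zeta=b$ be uniform, and put $\Gamma=\langle\theta,b\rangle$. Rounding the coefficients of $\Gamma-\tau$ down gives a form satisfying (8).

The Gram matrix of the functions $\theta\mapsto\exp(\mathrm i\xi\langle\theta,b\rangle)$ is the $\nu$-th tensor power of a $2\times2$ matrix. That matrix has unit diagonal and off-diagonal entries of modulus at most $\min\{1,2/|\xi|\}$. So (9) holds with

$$A(\xi)=2^{-\nu}\big(1+\min\{1,2/|\xi|\}\big)^\nu .$$

This is at most $1$ everywhere, and is $O(2^{-\nu})$ for $|\xi|\ge\nu$. Therefore

$$\mu^2\le2\nu(\rho\nu)^{2p}+O(2^{-\nu}/\sigma)=O(2^{-\nu}/\sigma),$$

and Theorem 3 gives

$$R\ge2^{(k-6\delta)L-o(L)}.\tag{17}$$

### 4.3. The main theorem and mixed-integer linearizations

*Proof of Theorem 1.* Use Section 4.1 if $q\ge6$, and Section 4.2 otherwise. Given a small $\epsilon$, take the largest multiple $L$ of $r$ with $\epsilon_L\ge\epsilon$. Then $L=O(\log(1/\epsilon))$, $N=L^{O(1)}$ and $\epsilon_L=\epsilon^{1-o(1)}$. Every $\epsilon$-linearization is also an $\epsilon_L$-linearization.

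The bounds (15) and (17) give, respectively, the exponents

$$(k-2)(1-2\delta)-2\delta-o(1)\qquad\text{and}\qquad\frac{k-6\delta}{2+6/r+3\delta}-o(1).$$

Choose $\delta$ sufficiently small and, in the second case, $r$ sufficiently large. □

Define a *mixed-integer $\epsilon$-linearization* by allowing some coordinates of $\mathcal P$ in Definition 1 to be binary.

**Corollary 1.** *For the instances of Theorem 1, a mixed-integer $\epsilon$-linearization with $R$ inequalities has at least*

$$\big(\max\{q-3,(q-1)/2\}-\kappa\big)\log_2(1/\epsilon)-\log_2(R+1)$$

*binary variables.*

*Proof.* With $d$ binary variables, the feasible set is a union of at most $2^d$ nonempty polyhedra. By [16], its closed convex hull is the projection of a polyhedron with at most $2^d(R+1)$ inequalities. Passing to this polyhedron preserves the minima of affine functions, and every $x(z)$ has a lift to it. Apply Theorem 1. □

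## 5. Conclusions

For linear programs that contain the numerators only in the objective, the optimal accuracy exponent lies between $\max\{q-3,(q-1)/2\}$ and $q-1$. This remains true if an arbitrary polynomial factor in $N$ is allowed. In the worst case, no choice of auxiliary variables or valid inequalities lowers the exponent of the outer space grid by more than $2$. A larger saving requires constraints or branching decisions that depend on the numerators, or nonlinear constraints.

We have not determined the exact exponent within this interval. The proof also does not cover semidefinite programs. Both questions remain open.
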